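# Minkowski Centers via Linear Decision Rules: Tight Bounds for Projections of Polytopes

Claude

*Autonomous unpublished manuscript*

A Minkowski center of a projected polytope solves an adjustable robust optimization problem, which den Hertog, Pauphilet, and Soali approximate with linear decision rules. We determine the worst-case performance of this approximation. If the projection lies in $\mathbb R^n$ and has symmetry measure $1/s$, linear decision rules certify a symmetry of at least $(n+1)^{-3/4}(s+1)^{-1/4}$. This bound is tight up to an absolute constant when the size of the lifted polytope is unrestricted. There are even centrally symmetric projections for which every point that the method can return has symmetry $O(n^{-3/4})$. When only $k$ variables are projected out, the method loses a factor of at most $k+1$, and this factor is attained for $n=(k+1)^2+1$.

*Key words:* Minkowski center; Linear decision rules; Extended formulations; Nonnegative matrices

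---

## 1. Introduction

A Minkowski center of a convex set is a point about which the set is as symmetric as possible. It depends only on the geometry of the set, and the associated symmetry measure controls quantities that matter in optimization, such as the quality of ellipsoidal roundings (Belloni and Freund 2008, Xiong and Freund 2026). For a polytope given by its facets or by its vertices, a Minkowski center can be found by linear optimization.

Many polytopes, however, are only available as projections of higher-dimensional ones. For those, den Hertog et al. (2024) formulate an adjustable robust problem and restrict the adjustable variables to linear decision rules. The result is a linear optimization problem of polynomial size. In their ten-dimensional experiments its value is within 5% of the true symmetry, and the gap grows with the dimension. The general guarantee that follows from their analysis is a symmetry of $1/(n_x+n_z)$, where $n_x$ variables are kept and $n_z$ are eliminated. This paper establishes how much the method can lose in terms of each of these two dimensions.

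### 1.1. Contributions and structure

Our main result is that the worst-case ratio between the true and the certified symmetry is of order $n_x^{3/4}$. Following a review of related work in Section 1.3, we proceed in three steps.

- In Section 2, we write the dual of the approximation as the trace of a nonnegative matrix and derive a guarantee that depends only on the dimension and the symmetry of the projection (Theorem 1). As a consequence, the method always returns a Helly center.
- In Section 3, we construct polytopes that match this guarantee up to an absolute constant (Theorem 2). For centrally symmetric projections, we show that the loss can also affect the true symmetry of every returned point (Corollary 2). The constants are very large, and we do not bound the number of facets of the examples.
- In Section 4, we prove that the worst-case ratio for a given $n_z$ is exactly $n_z+1$ when $n_x$ is unrestricted (Theorem 3).

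### 1.2. Notations

We write $e$ for the all-ones vector, $e_i$ for the $i$th unit vector, $J_m$ for the all-ones matrix of order $m$, and $[m]=\{1,\dots,m\}$. Inequalities and absolute values of matrices are entrywise. The symbols $\oplus$ and $\otimes$ denote direct sums and Kronecker products. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

The *support* of a square matrix $A$ is the digraph with an arc $i\to j$ whenever $A_{ij}\ne0$. Two vertices are *adjacent* if an arc joins them in either direction. A digraph is *clean* if it has no loop, no 2-cycle, and no three pairwise adjacent vertices.

### 1.3. Literature review

Linear decision rules for adjustable robust optimization are due to Ben-Tal et al. (2004). Bertsimas and Goyal (2012) prove square-root bounds on their loss for two-stage covering problems, under sign conditions that our problem does not satisfy. Sadraddini and Tedrake (2019) use the same restriction to certify that one projected polytope contains another. For zonotopes, Kulmburg et al. (2024) bound its loss by $O(\sqrt m)$, where $m$ counts the generators of the inner set. For two general convex bodies in $\mathbb R^n$ given by oracles, containment cannot be approximated within $o(n/\log n)$ in polynomial time (Eisenbrand et al. 2026). For the approximation studied here, we know of no earlier sublinear guarantee and of no example with unbounded loss.

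Our proofs borrow from the theory of the approximation property of Banach spaces. Grothendieck (1955) related it to square-zero matrices with $\sum_i\max_j|A_{ij}|<\infty$, and proved that nuclear operators have square-summable eigenvalues. The proof of Theorem 1 contains a finite version of the latter fact. The tree in Section 3.2, which passes a trace to ever smaller blocks, is modeled on the counterexamples of Enflo (1973) and Davie (1973). The new requirements here are nonnegativity and a bound on the square that cannot rely on cancellation.

The bases in Section 3.3 are built from quadratic forms over $\mathbb F_2$, as in Calderbank et al. (1997), and from the standard representation of a Clifford algebra. Section 4 adapts the optimality conditions of John (1948).

## 2. A guarantee for linear decision rules

For a compact convex set $\mathcal C$ and $x\in\mathcal C$, let $\operatorname{sym}(x,\mathcal C)$ be the largest $\lambda$ such that $x+\lambda(x-y)\in\mathcal C$ for all $y\in\mathcal C$. Its maximum over $x$ is $\operatorname{sym}(\mathcal C)$, and the maximizers are the Minkowski centers.

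Throughout, $\mathcal P\subseteq\mathbb R^{n_x+n_z}$ is a polytope whose projection $\mathcal P_x$ onto the first $n_x$ coordinates has more than one point. The approximation of den Hertog et al. (2024, Problem (7)) is

$$
\lambda_{LDR}=\max_{w,Y,Z,z_0,\lambda\ge0}\ \lambda\quad\text{s.t.}\quad (w-\lambda y,\ Yy+Zz_y+z_0)\in\mathcal P,\quad\forall (y,z_y)\in\mathcal P. \tag{1}
$$

It returns the point $w/(1+\lambda)$, whose symmetry is at least $\lambda$. Their formulation also requires this point to lie in $\mathcal P_x$. That is automatic, since it is a convex combination of $y$ and $w-\lambda y$.

We call an affine map from $\mathcal P$ to itself a *rule with ratio $\lambda$* if its $x$-part has the form $w-\lambda y$. We set

$$
s:=1/\operatorname{sym}(\mathcal P_x),\qquad \sigma:=1/\lambda_{LDR}.
$$

Then $1\le s\le\sigma$, and it is classical that $s\le n_x$ (see Belloni and Freund 2008).

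### 2.1. Dual formulation

Let $\mathcal P$ have $p$ facets. Because $\mathcal P$ is bounded, the facet slacks can be scaled to sum to one. In these coordinates,

$$
\mathcal P=\{u\in\mathcal L: u\ge0,\ e^\top u=1\},
$$

where $\mathcal L\subseteq\mathbb R^p$ is the span of $\mathcal P$. Let $\pi:\mathcal L\to\mathbb R^{n_x+1}$ be the linear map that sends a point of $\mathcal P$ with projection $x$ to $(x,1)$, and let $\mathcal K=\ker\pi$. Note that $e^\top r=0$ for $r\in\mathcal K$.

**Lemma 1.** *The value $1+s$ is the minimum of $e^\top c$ over all $c\in\mathcal L$ such that*

$$
\forall u\in\mathcal P,\ \exists r\in\mathcal K:\quad c-u+r\ge0. \tag{2}
$$

*The value $1+\sigma$ is the same minimum when we require $r=Ru$ for a linear map $R:\mathcal L\to\mathcal K$.*

*Proof.* Suppose that $w-\lambda\mathcal P_x\subseteq\mathcal P_x$ with $\lambda>0$. Choose $c\in\mathcal L$ with $\pi(\lambda c)=(w,1+\lambda)$, so that $e^\top c=1+1/\lambda$. If $u\in\mathcal P$ projects to $y$, the points of $\mathcal P$ above $w-\lambda y$ are exactly the nonnegative vectors $\lambda(c-u+r)$ with $r\in\mathcal K$.

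Conversely, (2) implies $e^\top c>1$. Otherwise $c-u+r$ would always vanish and $\mathcal P_x$ would be a point. The same identities then define $\lambda$ and $w$.

For the second claim, affine maps on $\mathcal P$ are the restrictions of linear maps on $\mathcal L$. Both problems are feasible: take $R=0$ and let $c$ be a large multiple of a relative interior point. □

**Lemma 2.** *There is a matrix $M\in\mathbb R_+^{p\times p}$ with columns in $\mathcal L$ such that $M\mathcal K=\{0\}$, $e^\top Mu=e^\top u$ for all $u\in\mathcal L$, and $\operatorname{tr}M=1+\sigma$.*

*Proof.* The second problem in Lemma 1 is linear, with one constraint for each $i\in[p]$ and each vertex $u$ of $\mathcal P$. Let $\nu_{i,u}\ge0$ be optimal multipliers, and let $M$ have $i$th column $\sum_u\nu_{i,u}u$. The Lagrangian is

$$
e^\top c-e^\top Mc+\operatorname{tr}M-\operatorname{tr}(RM).
$$

By strong duality, its infimum over $(c,R)$ is $1+\sigma$. The terms in $c$ and in $R$ therefore vanish identically. Taking $R=ra^\top$ with $r\in\mathcal K$ and $a$ arbitrary gives $Mr=0$. □

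### 2.2. A bound in terms of the projection

**Theorem 1.** *For every polytope $\mathcal P$,*

$$
1+\sigma\le(n_x+1)^{3/4}(1+s)^{1/4}.
$$

*Proof.* Take $M$ from Lemma 2 and $c$ satisfying (2) with $e^\top c=1+s$. Define $g=M^\top e$, $h=Mc$, and $G=M^2$. The functionals $g^\top$ and $e^\top$ agree on $\mathcal L$, which contains $c$ and the columns of $M$. Hence $g^\top M=g^\top$ and $g^\top h=1+s$. Moreover,

$$
\operatorname{rank}G\le\dim M\mathcal L\le\dim\mathcal L-\dim\mathcal K\le n_x+1.
$$

Multiplying (2) by $M$ gives $0\le Mu\le h$ for all $u\in\mathcal P$. The $j$th column of $M$ is $g_j$ times a point of $\mathcal P$, so

$$
0\le G_{ij}\le h_ig_j.
$$

Delete every index $i$ with $h_ig_i=0$. Such an index has a zero row or a zero column in $G$, so the nonzero eigenvalues are unchanged. Conjugating the remaining matrix by $\operatorname{diag}(\sqrt{g_i/h_i})$ yields a matrix with squared Frobenius norm

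$$
\sum_{i,j}G_{ij}^2\frac{g_ih_j}{h_ig_j}\le\sum_{i,j}g_iG_{ij}h_j\le g^\top Gh=1+s.
$$

By Schur's inequality, this quantity bounds the sum of the squared moduli of the eigenvalues of $G$. The eigenvalues $\mu_i$ of $M$ thus satisfy $\sum_i|\mu_i|^4\le1+s$. At most $n_x+1$ of them are nonzero, and they sum to $1+\sigma$. Hölder's inequality completes the proof. □

**Corollary 1.** *We have $\sigma/s\le2^{1/4}(n_x+1)^{3/4}$ and $\sigma\le n_x$.*

*Proof.* Apply Theorem 1 with $1\le s\le n_x$. □

A point with symmetry at least $1/n_x$ is a Helly center (den Hertog et al. 2024, Proposition 1). Hence (1) returns a Helly center, however many variables are eliminated.

## 3. Tightness of the guarantee

We first reduce the search for bad polytopes to a question about nonnegative matrices, and then construct the matrices.

### 3.1. From matrices to polytopes

**Definition 1.** A matrix $N\in\mathbb R_+^{m\times m}$ is *admissible* if its column sums are at most 1 and $\sum_i\max_j(N^2)_{ij}\le1$.

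**Lemma 3.** *If $N$ is admissible and $\operatorname{tr}N>0$, there is a polytope $\mathcal P\ni0$ with $\mathcal P_x=-\mathcal P_x$, $n_x=\operatorname{rank}N^2$, and $\lambda_{LDR}\le2/\operatorname{tr}N$.*

*Proof.* Let $\mathcal P$ be the set of triples $(x,u,v)$ for which there exist $\alpha,\beta$ with

$$
x=Nu-N^2v,\qquad u=N\alpha-N^2\beta,\qquad \alpha,\beta,v\ge0,\qquad e^\top(\alpha+\beta+v)\le1.
$$

The eliminated variables are $z=(u,v)$. Since $x=N^2(\alpha-N\beta-v)$, the projection is the image of the unit $\ell_1$-ball under $N^2$. We regard it as a subset of the range of $N^2$. With $h_i=\max_j(N^2)_{ij}$, every point of $\mathcal P$ satisfies

$$
u\ge-h,\qquad v\ge0,\qquad e^\top u+e^\top v\le1. \tag{3}
$$

Consider a rule with ratio $\lambda$. On points of the form $(Nu,u,0)$, its $z$-part is $(u_0+Uu,\ v_0+Vu)$ for some matrices $U,V$. The points with $u=0$, $u=Ne_j$, and $u=-N^2e_j$ belong to $\mathcal P$. At each of them,

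$$
w-\lambda Nu=N(u_0+Uu)-N^2(v_0+Vu).
$$

Comparing $u=Ne_j$ with $u=0$ shows that $E:=(U-NV+\lambda I)N$ satisfies $NE=0$. Thus $E^2=0$ and $\operatorname{tr}E=0$, that is,

$$
\lambda\operatorname{tr}N=\operatorname{tr}(VN^2)-\operatorname{tr}(UN).
$$

Apply (3) to the images of the points with $u=Ne_j$ and $u=-N^2e_j$. This gives $-(UN)_{jj}\le h_j+u_{0,j}$ and $(VN^2)_{jj}\le v_{0,j}$. Summing over $j$ and applying (3) to the image of the origin, we obtain $\lambda\operatorname{tr}N\le e^\top h+e^\top u_0+e^\top v_0\le2$. □

For example, $N=I/\sqrt m$ gives a lift of the $m$-dimensional cross-polytope with $\lambda_{LDR}\le2/\sqrt m$. No admissible matrix of order $m$ has a larger trace, because $(\operatorname{tr}N)^2\le m\operatorname{tr}N^2$ for nonnegative matrices (Loewy and London 1978). To go beyond the square root, the rank of $N^2$ must be far below the order of $N$.

### 3.2. Moving the trace to small blocks

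We begin with a signed matrix whose square has bounded rank and whose support is clean, except on blocks with very small entries. It is assembled from two ingredients of fixed size. The first splits a trace between two smaller blocks.

**Lemma 4.** *There are real square matrices $H,L,F$ such that $\operatorname{tr}H=1$, the supports of $L$ and $F$ are clean, and $F$ is similar to $H\oplus(-H/3)\oplus(-2H/3)\oplus(-L)$.*

The second connects two blocks without creating 2-cycles or triangles.

**Lemma 5.** *There are real square matrices $X,B,C$ with*

$$
XB=BX,\qquad XC=CX,\qquad BC=CB=X^2 \tag{4}
$$

*and $\operatorname{tr}X=12$ that have the following properties. Let $\mathcal G$ be the bipartite graph joining a left index $i$ to a right index $j$ when $B_{ij}\neq0$ or $C_{ji}\ne0$.*

*(a) $B_{ij}C_{ji}=0$ for all $i,j$.*

*(b) If $X_{ii'}\ne0$, where possibly $i=i'$, then the left vertices $i,i'$ have no common neighbor in $\mathcal G$, and neither do the right vertices $i,i'$.*

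Both lemmas are proved in Appendix A. We now combine them along a tree.

**Proposition 1.** *There is a constant $\kappa$ such that, for every integer $q\ge2$, there is a real square matrix $A$ whose indices $t$ carry weights $\omega_t\in(0,1]$ and colors $\chi(t)\in[\kappa]$ as follows. Some colors, and the indices that carry them, are called terminal.*

*(a) $A$ has order $O(q^2)$, $\operatorname{tr}A=12$, and $\operatorname{rank}A^2=O(1)$.*

*(b) Each row and column has $O(1)$ nonzero entries, and $\sum_t\omega_t^2=O(1)$. If $A_{tt'}\ne0$, then $|A_{tt'}|=O(\omega_t)$ and $1/3\le\omega_{t'}/\omega_t\le3$.*

*(c) If $t$ is terminal, then $\omega_t\le q^{-2}$ and $A_{tt}\ge0$. Otherwise $A_{tt}=0$.*

*(d) Let $\mathcal D$ be the digraph on $[\kappa]$ with an arc $\chi(t)\to\chi(t')$ whenever $t\ne t'$ and $A_{tt'}\ne0$. Then $\mathcal D$ has no loops, and its restriction to the nonterminal colors is clean.*

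*Proof.* *The tree.* Start from a root of weight 1. A node $a$ of weight $\omega_a>q^{-2}$ is a *branch* node and receives two children, of weights $\omega_a/3$ and $2\omega_a/3$. A node of weight at most $q^{-2}$ is *terminal*. Once this tree is complete, attach to each branch node $a$ a third child of weight $\omega_a$, called a *side* node.

The terminal weights exceed $q^{-2}/3$ and sum to 1, so there are $O(q^2)$ nodes. The squared weights of the branch and terminal nodes at depth $d$ sum to at most $(5/9)^d$. Hence $\sum_a\omega_a^2=O(1)$.

*The operator.* Put $H_a=\omega_aL$ for side nodes and $H_a=\omega_aH$ otherwise. To the root, assign a space $V^+_{\rm root}$ with the operator $H\otimes X$. To every other node $a$, assign a space $V_a^+\oplus V_a^-$ with the operator

$$
\begin{pmatrix}H_a\otimes X&H_a\otimes B\\-H_a\otimes C&-H_a\otimes X\end{pmatrix}.
$$

By (4), each of these block matrices squares to zero. The direct sum of all the operators therefore has trace 12 and a square of rank $O(1)$. We take $A$ to be this direct sum in a new basis.

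*The basis.* The *cluster* of $a$ is the sum of $V_a^+$ and the spaces $V_b^-$ of its children $b$. We change basis within each cluster.

- At a branch node, the diagonal block is $\omega_a\big(H\oplus(-H/3)\oplus(-2H/3)\oplus(-L)\big)\otimes X$. A fixed similarity of the form $S\otimes I$ turns it into $\omega_aF\otimes X$.
- At a side node, we keep the block $\omega_aL\otimes X$.
- At a terminal node, a fixed orthogonal similarity makes the diagonal of $\omega_aH\otimes X$ constant, and hence positive. To find it, choose a unit vector on which the quadratic form equals the average diagonal entry, and repeat on the orthogonal complement.

Give each index the weight of its node. Clusters have bounded size and interact only with their parent and children, so (a)–(c) hold. In a nonterminal cluster, each index is a pair whose second component is an index of $X$. The block with rows in such a cluster and columns in its parent has the form $(\cdot)\otimes B$. The opposite block has the form $(\cdot)\otimes C$.

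*The colors.* The *class* of an index consists of the type of its node (branch, side, or terminal) and the depth of that node modulo 4. Its color consists of its class and its position within the cluster. The number of colors is bounded. Arcs within a class arise only inside single clusters, so $\mathcal D$ has no loops.

Now consider nonterminal colors. The arcs within a class project onto arcs of the support of $F$ or $L$, so each class is clean. Distinct adjacent classes have depths of opposite parity, so no triangle meets three classes.

For two adjacent classes, the depths modulo 4 determine which one contains the children. Taking second components maps every arc between them to an edge of $\mathcal G$, with the child on the left. A 2-cycle between the classes would contradict Lemma 5(a). In a triangle that meets exactly two classes, two adjacent colors belong to the same class. Their second components satisfy $X_{ii'}\ne0$ in some order, and the third color gives them a common neighbor in $\mathcal G$. This contradicts Lemma 5(b). □

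### 3.3. Spreading the entries

Next, we replace each entry of $A$ by a multiple of a sparse orthogonal matrix. A clean support allows us to choose these matrices so that any two consecutive steps spread uniformly.

**Lemma 6.** *Let $\mathcal D$ be a loopless digraph on $[\kappa]$, and let $q>1$ be a power of $q_0=2^{2^{\kappa-1}}$. There are orthogonal matrices $U_1,\dots,U_\kappa$ of order $q^4$ such that the matrices $Q_{ab}=|U_a^\top U_b|$ satisfy:*

*(a) If $a$ and $b$ are adjacent, $Q_{ab}$ has rank $q^2$ and column sums $q$.*

*(b) If $a\ne c$ are nonadjacent and both are adjacent to $b$, every entry of $Q_{ab}Q_{bc}$ equals $q^{-2}$.*

*Proof.* Consider the $\mathbb F_2$-vector space whose basis is the set of subsets of $[\kappa]$. Let $\varepsilon_a$ insert $a$ into a subset and let $\iota_a$ remove it, each returning zero when this is impossible. These operators square to zero and commute, except that $\varepsilon_a\iota_a+\iota_a\varepsilon_a=I$. Define

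$$
S_a=\varepsilon_a+\sum_{b<a,\ b\text{ not adjacent to }a}\iota_b,\qquad \Delta_{ab}=S_a+S_b.
$$

For $a\ne b$, we have $\Delta_{ab}^2=0$ if $a$ and $b$ are adjacent, and $\Delta_{ab}^2=I$ otherwise. In both cases $\Delta_{ab}\iota_a+\iota_a\Delta_{ab}=I$. Taking direct sums of copies, we may assume that these matrices have order $d=2\log_2q$. The identities show that $\Delta_{ab}$ has rank exactly $d/2$ for adjacent pairs and is invertible for nonadjacent pairs.

Index rows by $(x,y)$ and columns by $(\alpha,\beta)$, both in $\mathbb F_2^d\times\mathbb F_2^d$, and set

$$
U_a\big[(x,y),(\alpha,\beta)\big]=2^{-d}(-1)^{x^\top S_ay+\alpha^\top x+\beta^\top y}.
$$

This is a normalized Hadamard matrix of order $q^4$. The entry of $U_a^\top U_b$ at two indices with difference $(\alpha,\beta)$ is

$$
2^{-d}\sum_{y:\ \Delta_{ab}y=\alpha}(-1)^{\beta^\top y}.
$$

Its absolute value is $2^{-\operatorname{rank}\Delta_{ab}}$ if $(\alpha,\beta)$ lies in $\mathcal E_{ab}:=\operatorname{im}\Delta_{ab}\times\operatorname{im}\Delta_{ab}^\top$, and zero otherwise.

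For adjacent $a,b$, the matrix $Q_{ab}$ thus consists of $q^2$ diagonal blocks $q^{-1}J_{q^2}$, one for each coset of $\mathcal E_{ab}$. This proves (a). In case (b), $\Delta_{ab}+\Delta_{bc}=\Delta_{ac}$ is invertible, so $\mathcal E_{ab}$ and $\mathcal E_{bc}$ are complementary. Each coset of one meets each coset of the other in exactly one point, which proves (b). □

**Proposition 2.** *For every power $q>1$ of the constant $q_0$, there is an admissible matrix $N$ with $\operatorname{rank}N^2=O(q^4)$ and $\operatorname{tr}N=\Omega(q^3)$.*

*Proof.* Take $A$ and $\mathcal D$ from Proposition 1 and apply Lemma 6. Let $\Gamma$ have blocks $A_{tt'}U_{\chi(t)}^\top U_{\chi(t')}$, so that $\Gamma$ is similar to $A\otimes I_{q^4}$. Let $\Gamma'$ be $|\Gamma|$ with its diagonal blocks set to zero, and put $N_0=\Gamma+\Gamma'$. The diagonal blocks of $\Gamma$ are $A_{tt}I\ge0$. Hence

$$
0\le N_0\le2|\Gamma|,\qquad \operatorname{tr}N_0=12q^4.
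$$

By Lemma 6(a), the column sums of $N_0$ are $O(q)$. The matrix $\Gamma'$ has $O(q^2)$ nonzero blocks, each of rank $q^2$. Since $N_0^2=\Gamma^2+\Gamma\Gamma'+\Gamma'N_0$,

$$
\operatorname{rank}N_0^2\le\operatorname{rank}\Gamma^2+2\operatorname{rank}\Gamma'=O(q^4).
$$

It remains to bound the entries of $N_0^2$. Block $(t,t'')$ of $|\Gamma|^2$ is a sum of $O(1)$ nonzero terms

$$
|A_{tt'}A_{t't''}|\;Q_{\chi(t)\chi(t')}\,Q_{\chi(t')\chi(t'')},
$$

each with a coefficient that is $O(\omega_t^2)$. There are two cases.

- If none of $t,t',t''$ is terminal, their colors form a directed walk of length two in a clean digraph. Its endpoints are distinct and nonadjacent, so the term has entries $O(\omega_t^2q^{-2})$ by Lemma 6(b).
- Otherwise $\omega_t\le9q^{-2}$. The rows and columns of each $Q_{ab}$ are unit vectors, so the term has entries $O(q^{-4})$ by the Cauchy–Schwarz inequality.

Each index $t$ corresponds to $q^4$ rows. Therefore

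$$
\sum_i\max_j(N_0^2)_{ij}\le q^4\sum_tO\big(\omega_t^2q^{-2}+q^{-4}\big)=O(q^2).
$$

For a large enough constant $K$, the matrix $N=N_0/(Kq)$ is admissible. □

### 3.4. The matching lower bound

**Theorem 2.** *There is an absolute constant $\gamma>0$ such that, for every integer $n\ge1$ and every $\bar s\in[1,n]$, some polytope has $n_x\le n$, $s\le\bar s$, and*

$$
1+\sigma\ge\gamma\,(n+1)^{3/4}(1+\bar s)^{1/4}.
$$

*Proof.* First let $\bar s=1$. For large $n$, take the largest power $q$ of $q_0$ for which the rank bound in Proposition 2 is at most $n$. Then $q=\Omega(n^{1/4})$, and Lemma 3 gives $\sigma=\Omega(n^{3/4})$. For bounded $n$, a segment suffices.

In general, let $k=\lfloor(\bar s+1)/2\rfloor$ and $n'=\lfloor(n+1)/k\rfloor-1\ge1$. Take the symmetric example for $n'$, with value $\sigma'$, in the coordinates of Section 2.1. Form the convex hull of $k$ independent copies,

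$$
\{(u^1,\dots,u^k)\in\mathcal L^k:\ u\ge0,\ e^\top u=1\},
$$

and project it to $(\pi u^1,\dots,\pi u^k)$. The image lies in an affine space of dimension at most $k(n'+1)-1\le n$, and the kernel is $\mathcal K^k$.

Let $c$ satisfy (2) for one copy, with $e^\top c=2$. Then $(c,\dots,c)$ satisfies (2) at the points of each copy, and by convexity on their convex hull. Hence $1+s\le2k\le1+\bar s$.

If $(c,R)$ is feasible for the second problem of Lemma 1 on the convex hull, each pair of blocks $(c^i,R_{ii})$ is feasible for one copy. Consequently,

$$
1+\sigma\ge k(1+\sigma')=\Omega\big(k^{1/4}(n+1)^{3/4}\big).
$$

The result follows from $k\ge(1+\bar s)/4$. □

### 3.5. Quality of the returned point

A small value of (1) could in principle come with a good center. One more coordinate rules this out.

**Corollary 2.** *For every $n\ge1$, there is a polytope with $n_x\le n$ and a centrally symmetric projection such that every optimal solution of (1) returns a point $x$ with $\operatorname{sym}(x,\mathcal P_x)=O(n^{-3/4})$.*

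*Proof.* We may assume that $n$ is large. By Lemma 3 and Proposition 2, there is a polytope $\mathcal P\ni0$ with $\mathcal P_x=-\mathcal P_x$, $n_x\le n-1$, and value $\lambda_0=O(n^{-3/4})$ in (1). In particular, $\lambda_0<1/4$. For $0<\epsilon\le1$, define the polytope

$$
\mathcal P^\epsilon=\{(x,t;x',z):\ (x',z)\in(1-t)\mathcal P,\ \ x-x'\in t\mathcal P_x,\ \ 0\le t\le\epsilon\}.
$$

Its projection onto $(x,t)$ is the centrally symmetric set $\mathcal P_x\times[0,\epsilon]$.

The slice $t=0$ is a copy of $\mathcal P$. On this slice, the $(x',z)$-part of a rule with ratio $\lambda$ is an affine self-map of $\mathcal P$. Its first component differs from $w-\lambda y$ by an element of $\epsilon\mathcal P_x$. The affine self-maps of $\mathcal P$ form a compact set, so every limit point of the optimal ratios as $\epsilon\to0$ is at most $\lambda_0$. Fix $\epsilon$ for which the optimal ratio $\lambda$ is at most $2\lambda_0<1/2$.

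Let $T$ be an optimal rule, with $t$-part $w_t-\lambda t$. Clearly $w_t\le\epsilon$. The map

$$
T'(x,t;x',z)=(-x/2,\ 1-t/2;\ 0,0)
$$

sends $\mathcal P^\epsilon$ into $\mathcal P^1$. If $w_t<\epsilon$, then for small $\eta>0$ the map $(1-\eta)T+\eta T'$ is a rule for $\mathcal P^\epsilon$. Its ratio is $(1-\eta)\lambda+\eta/2>\lambda$, a contradiction.

Thus $w_t=\epsilon$, and the returned point has $t=\epsilon/(1+\lambda)$. Reflecting a point with $t=0$ shows that its symmetry is at most $\lambda$. □

## 4. Projections with few eliminated variables

The examples of Section 3 eliminate many variables. For a given $n_z$, the worst-case ratio can be determined exactly.

**Theorem 3.** *Every polytope satisfies $\sigma\le(n_z+1)s$. For every $n_z\ge1$, equality holds for a polytope with $s=1$ and $n_x=(n_z+1)^2+1$.*

*Proof.* *Upper bound.* Passing to the affine hull, we may write $\mathcal P=\{(x,z):a_i^\top x+b_i^\top z\le d_i\ \forall i\}$ with nonempty interior, where $z\in\mathbb R^k$ and $k\le n_z$. If $k=0$, then $\sigma=s$. Otherwise, find the largest ellipsoid contained in any fiber:

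$$
\max_{x_0,z_0,G\succ0}\ \log\det G\quad\text{s.t.}\quad a_i^\top x_0+b_i^\top z_0+\|Gb_i\|\le d_i,\quad\forall i.
$$

After a translation and a linear change of $z$, the optimum is $(0,0,I)$. Put $u_i=b_i/\|b_i\|$, with $u_i=0$ if $b_i=0$. Slater's condition holds, so there are multipliers $\nu_i\ge0$ with

$$
\sum_i\nu_ia_i=0,\qquad\sum_i\nu_ib_i=0,\qquad\sum_i\nu_iu_ib_i^\top=I,\qquad\nu_id_i=\nu_i\|b_i\|.
$$

Taking traces gives $\sum_i\nu_id_i=k$. For $(x,z)\in\mathcal P$, the vector

$$
\psi(x,z)=\frac1k\sum_i\nu_i\,(d_i-a_i^\top x-b_i^\top z)\,u_i
$$

is therefore a convex combination of the $u_i$, and $(0,\psi(x,z))\in\mathcal P$. By convexity,

$$
\phi(x):=\frac1{k+1}\big(x,\ z+k\psi(x,z)\big)\in\mathcal P.
$$

The variable $z$ cancels from this expression, so $\phi$ is an affine map from $\mathcal P_x$ to $\mathcal P$. Choose $w$ with $w-\mathcal P_x/s\subseteq\mathcal P_x$. Then $(y,z_y)\mapsto\phi(w-y/s)$ is a rule with ratio $1/((k+1)s)$.

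*Example.* Let $\ell=n_z+1$. Take unit vectors $v_0,\dots,v_\ell\in\mathbb R^\ell$ with $v_i^\top v_j=-1/\ell$ for $i\neq j$, so that $\sum_jv_j=0$. The coordinates are $\xi_a\in\mathbb R^\ell$ and $t_a\in\mathbb R$ for $a\in[\ell]$. Let $p^+_{aj}$ have $\xi_a=v_j$ and $t_a=1$, and let $p^-_{aj}$ have $\xi_a=-v_j$. All their other coordinates are zero, and $\mathcal P$ is their convex hull.

Project onto $(\xi,t)$, where $t=\sum_at_a$. This keeps $\ell^2+1$ variables and eliminates $\ell-1$. The projection is symmetric about $(0,1/2)$.

The inequalities $v_j^\top\xi_a\le t_a+(1-t)/\ell$ hold at all the points $p^\pm_{bi}$, and hence on $\mathcal P$. Let $T$ be a rule with ratio $\lambda$. The $\xi_a$-part of $T(p^-_{aj})$ is $w_a+\lambda v_j$. Apply the inequality with indices $(a,j)$ to this point and average over $j$. Since the points $p^-_{aj}$ average to the origin, we obtain

$$
\lambda\le t_a^0+(1-t^0)/\ell,
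$$

where $t_a^0$ and $t^0$ are the coordinates of $T(0)$. Summing over $a$ gives $\ell\lambda\le1$. □

For $n_z=1$, this example is the convex hull of twelve points in $\mathbb R^6$. Its projection has symmetry 1, while (1) has value $1/2$.

## 5. Conclusion

For projections of polytopes, linear decision rules approximate the symmetry measure within a factor $O(n_x^{3/4})$ and within a factor $n_z+1$. The first bound is tight up to a constant, and the second is exact. In the worst case, the first loss also applies to the true symmetry of every returned point.

These lower bounds concern problem (1) and do not exclude better polynomial-time methods. Two questions remain open: whether the exponent $3/4$ is attained by lifts with polynomially many facets, and what the worst-case ratio is when $n_x$ and $n_z$ are prescribed together.

## Appendix A: Tightness of the guarantee: Omitted proofs

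### A.1. Proof of Lemma 4

Let $\varphi(t)=1-t+t^2/2-t^3/6$, and let $H$ be a real $3\times3$ matrix with $\det(I-tH)=\varphi(t)$. Then $\operatorname{tr}H=1$. Since $\varphi$ agrees with $\exp(-t)$ up to degree three,

$$
\varphi(t)\,\varphi(-t/3)\,\varphi(-2t/3)=1-\sum_{k=4}^9\theta_kt^k \tag{5}
$$

for some real numbers $\theta_k$. The derivative of $\varphi$ is negative on $\mathbb R$, so $\varphi$ has one real root and one nonreal conjugate pair. The polynomial (5) thus has three distinct real roots and three conjugate pairs of different moduli. All nine roots are simple.

Take directed cycles of lengths $4,\dots,9$ that share one vertex and are otherwise disjoint. On the cycle of length $k$, give one arc the weight $\theta_k$ and all other arcs the weight 1. Let $F$ be the weighted adjacency matrix. Its support is clean. No two cycles are disjoint, so $\det(I-tF)$ equals (5).

Hence the nonzero eigenvalues of $F$ are simple and coincide with those of $H\oplus(-H/3)\oplus(-2H/3)$. Over the reals, $F$ is similar to the direct sum of this matrix and a nilpotent one. The latter is similar to $-L$ for a nilpotent Jordan matrix $L$, whose support is a disjoint union of paths. □

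### A.2. Proof of Lemma 5

The identities (4) are preserved by Kronecker products. We build four triples, each of which excludes one configuration.

Given a matrix $W$ and an idempotent $\Pi$ that commutes with it, put $W'=W(I-\Pi)$ and

$$
X(W,\Pi)=\begin{pmatrix}W&W'\\-W'&-W'\end{pmatrix}.
$$

This matrix has square $(W^2\Pi)\oplus0$ and trace $\operatorname{tr}(W\Pi)$. It commutes with $D\oplus0$ whenever $DW=WD$ and $D=\Pi D=D\Pi$.

*First triple.* Let $X_1=\begin{pmatrix}1&-1\\1&1\end{pmatrix}$, $B_1=I$, and $C_1=X_1^2$. Then $\operatorname{tr}X_1=2$, and $C_1$ has zero diagonal.

*Second triple.* Take

$$
W=(I_3-J_3)\otimes I_4,\qquad \Pi=\left(I_3-\tfrac13J_3\right)\otimes I_4+\tfrac1{12}J_3\otimes J_4.
$$

Then $\operatorname{tr}(W\Pi)=8-2=6$ and $W^2\Pi=I+\frac13J_3\otimes(J_4-I_4)$. The latter matrix vanishes wherever $W$ is nonzero. Let $X_2=X(W,\Pi)$, $B_2=I$, and $C_2=X_2^2$. The matrix $C_2$ is symmetric and vanishes wherever $X_2$ is nonzero.

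*Third and fourth triples.* Let $\Sigma$ be the cyclic shift on $\mathbb R^4$, and take $W=\Sigma^2$ and $\Pi=I-J_4/4$. The pseudoinverse $(I-\Sigma)^+$ is circulant, and its product with $I-\Sigma$ is $\Pi=W^2\Pi$. Set

$$
X_3=X_4=X(W,\Pi),\qquad B_3=C_4=(I-\Sigma)\oplus0,\qquad C_3=B_4=(I-\Sigma)^+\oplus0.
$$

Both triples satisfy (4), and $\operatorname{tr}X_3=-1$. Suppose that a row or a column of $B_3$ is nonzero at positions $i$ and $i'$, possibly equal. Both positions lie in the first block and differ by $0$ or $\pm1$ modulo 4, so $(X_3)_{ii'}=0$.

Let $X,B,C$ be the Kronecker products of the four triples. Then $\operatorname{tr}X=2\cdot6\cdot(-1)^2=12$. An entry of a Kronecker product is nonzero only if the corresponding entry of every factor is nonzero. Property (a) therefore follows from the first triple.

For (b), suppose that $X_{ii'}\ne0$ and that $i,i'$ have a common neighbor, on either side of $\mathcal G$. If both edges come from $B$, the third triple gives a contradiction. If both come from $C$, the fourth does. If one comes from each, then $B_2=I$ forces $C_2$ to be nonzero at the second components of $i$ and $i'$, in one of the two orders. This is impossible, since $C_2$ is symmetric and vanishes wherever $X_2$ is nonzero. □
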